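# A SHORT PROOF OF THE $O(k^{-2})$ RATE OF THE IMPROVED INTERIOR GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auslender and Teboulle proved an $O(k^{-2})$ rate in function values for their improved interior gradient algorithm, assuming a convex objective with Lipschitz gradient and a strongly convex Bregman kernel. We give a simpler proof under the same assumptions and with the same constant. Each iteration is an ordinary Bregman gradient step for a contracted copy of the objective. The point from which this step starts is stationary for two auxiliary functions, one concave and one convex. It therefore maximizes the first and minimizes the second, and this gives the basic recursion. The proof uses no estimate sequence, no descent lemma, no quadratic lower bound on the Bregman distance, and no three point identity.

**Key words.** convex optimization, interior gradient algorithms, Bregman distances, acceleration, rate of convergence

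**AMS subject classifications.** 90C25, 90C30

## 1. Introduction.

This paper concerns the convex program

$$\text{(M)}\qquad f_*=\inf\{f(x)\mid x\in\overline C\cap\mathcal V\},$$

in which $C\subset\mathbb R^n$ is open and convex, $\mathcal V$ is an affine set meeting $C$, and $f$ is convex with a Lipschitz gradient on $C\cap\mathcal V$. Let $H$ be the Bregman distance of a strongly convex kernel $h$ with domain $\overline C$. Interior gradient methods for (M) are built on the step

$$z^+=\operatorname{argmin}\{\langle v,x\rangle+H(x,z)\mid x\in\overline C\cap\mathcal V\},\tag{1.1}$$

where $v$ is a multiple of a gradient of $f$. The improved interior gradient algorithm (IGA) of Auslender and Teboulle takes one such step and forms two convex combinations per iteration. Their main efficiency result [3, Theorem 5.2] is that $f(x^k)-f_*=O(k^{-2})$ whenever (M) has a solution. Our purpose is to simplify the proof of that theorem.

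**1.1. Motivation and related works.** The proof in [3] adapts Nesterov's estimate sequences [14]. It builds a sequence of models of $f$, identifies their form by induction, and bounds their minimum values from below. Tseng [17] removed the models, and his proof is the simplest one we know. An extended version is given by Hanzely, Richtárik, and Xiao [11, section 3.1], and related analyses appear in [1, 8, 10].

Tseng's proof rests on three auxiliary estimates. With $L$ the Lipschitz constant of $\nabla f$ and $\sigma$ the modulus of $h$, they are

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2,\tag{1.2}$$

$$H(x,y)\ge\tfrac\sigma2\|x-y\|^2,\tag{1.3}$$

$$\langle v,z^+\rangle+H(z^+,z)+H(u,z^+)\le\langle v,u\rangle+H(u,z).\tag{1.4}$$

The first two are obtained by integrating the hypotheses on $\nabla f$ and $\nabla h$. The third comes from the three point identity of Chen and Teboulle [7]. The three are then chained through the linearization of $f$, which is finally compared with $f$ at two points.

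Our argument draws on ideas from other settings. Doikov and Nesterov [9] base their contracting proximal methods on the function $z\mapsto f((1-\alpha)x+\alpha z)$, and they note that the contraction reduces its curvature to that of the regularizer. Their method solves a proximal subproblem for this function by inner iterations. The corresponding test point is also used in the Euclidean analysis of Chambolle and Dossal [6]. Comparing the curvature of an objective directly with that of the kernel is the idea of relative smoothness [4, 5, 13], and the inequality in Lemma 2.1 below is known from that theory.

The way we prove Lemma 2.1 is closest to the work of Léger and Aubin-Frankowski [12] on nonaccelerated methods with a general cost. Its two halves correspond, for a Bregman cost, to their $c$-concavity and $c$-cross-convexity. Balancing a decrease of $f$ against the cost of a mirror step also underlies linear coupling [2] and the recent method of Scieur [16], both of which use two steps of type (1.1) per iteration.

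**1.2. Main contributions and summary of results.** We show that [3, Theorem 5.2] follows from two observations.

- An iteration of IGA is exactly one gradient step of type (1.1) for a contracted objective $F$. The rule for the parameters makes $h-F$ convex on $C\cap\mathcal V$.
- The optimality condition for the *new* point $z^+$ also says that the *old* point $z$ is stationary for $F-H(\cdot,z^+)$. This function is concave, and it becomes convex when $H(\cdot,z)$ is added.

The basic recursion then comes from applying twice the fact that a stationary point of a convex function is a minimizer. None of (1.2)–(1.4) is needed, and no linear model of $f$ is carried through the proof. The norm enters the rate analysis in a single line, where the two hypotheses are compared in the form in which they are given.

The theorem is not new, and neither are the Lyapunov function and the elementary estimate of the parameters; see [9, 11, 17, 18]. Our contribution is this shorter route to them, which we have not found in the literature. Section 2 treats a single step, and section 3 proves the theorem.

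**1.3. Notation.** We write $\mathcal V=\{x\mid Ax=b\}$ and $\mathcal V_0=\{x\mid Ax=0\}$. The norm $\|\cdot\|$ on $\mathbb R^n$ is arbitrary, and $\|\cdot\|_*$ is its dual. A point $z\in C\cap\mathcal V$ is called *stationary* for a function $\psi$ if $\psi$ is differentiable at $z$ and $\nabla\psi(z)\in\mathcal V_0^\perp$. Other terminology follows [15].

## 2. The interior gradient step.

**2.1. Preliminaries.** Throughout, $C\cap\mathcal V\ne\emptyset$, and $f,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous (lsc), and convex. For constants $L,\sigma>0$ we assume the following:

(f1) $f$ is differentiable at every point of $C\cap\mathcal V$;

(f2) $\langle\nabla f(p)-\nabla f(q),p-q\rangle\le L\|p-q\|^2$ for all $p,q\in C\cap\mathcal V$;

(h1) $\operatorname{dom}h=\overline C$, $\operatorname{dom}\partial h=C$, and $h$ is differentiable on $C$;

(h2) $\langle\nabla h(p)-\nabla h(q),p-q\rangle\ge\sigma\|p-q\|^2$ for all $p,q\in C\cap\mathcal V$.

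All four hold in the setting of [3, section 5]. In particular, (f2) follows from the Lipschitz condition $\|\nabla f(p)-\nabla f(q)\|_*\le L\|p-q\|$, and (h2) is strong convexity as defined in [3, (4.8)]. The Bregman distance is

$$H(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle\qquad(x\in\overline C,\ z\in C).$$

It is finite and nonnegative, and $H(\cdot,z)$ vanishes at $z$ together with its gradient.

The next proposition is standard. It shows that the algorithm is well defined, which every proof of the theorem presupposes, and we include it for completeness.

**Proposition 2.1.** *For $z\in C\cap\mathcal V$ and $v\in\mathbb R^n$, problem (1.1) has a unique solution $z^+$. It belongs to $C\cap\mathcal V$ and satisfies*

$$v+\nabla h(z^+)-\nabla h(z)\in\mathcal V_0^\perp.\tag{2.1}$$

*Proof.* Let $\phi=\langle v,\cdot\rangle+H(\cdot,z)$. If a half-line $\{z+td\mid t\ge0\}$ with $d\neq0$ lies in $\overline C\cap\mathcal V$, then it lies in $C$, because $z\in C$ and $C$ is open and convex. By (h2), the slope of $\phi$ along it is at least $\langle v,d\rangle+\sigma t\|d\|^2$, so $\phi$ tends to $+\infty$ on it. Thus the closed convex set $\{x\in\overline C\cap\mathcal V\mid\phi(x)\le\phi(z)\}$ contains no half-line issuing from its point $z$. Such a set is bounded [15, Theorems 8.3 and 8.4], so the lsc function $\phi$ has a minimizer $z^+$.

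Subdifferentials of proper convex functions add when the relative interiors of their domains meet [15, Theorem 23.8]. Since $C\cap\mathcal V\neq\emptyset$, we get $0\in v+\partial h(z^+)-\nabla h(z)+\mathcal V_0^\perp$. By (h1), $z^+\in C$, and (2.1) follows. Finally, (h2) shows that at most one point of $C\cap\mathcal V$ satisfies (2.1). □

**2.2. A basic inequality.** We now take $v=\nabla F(z)$ for a convex function $F$ that is no more curved than $h$.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and differentiable at every point of $C\cap\mathcal V$, and suppose that $h-F$ is convex on $C\cap\mathcal V$. If $z,z^+\in C\cap\mathcal V$ satisfy (2.1) with $v=\nabla F(z)$, then*

$$F(z^+)+H(u,z^+)\le F(u)+H(u,z)\qquad\forall u\in\overline C\cap\mathcal V.$$

*Proof.* Put $\psi=F-H(\cdot,z^+)$. Relation (2.1) says that $z$ is stationary for $\psi$, and hence also for $\psi+H(\cdot,z)$. Up to affine terms, these two functions are $F-h$ and $F$. So $z$ maximizes the first on $C\cap\mathcal V$ and minimizes the second on $\overline C\cap\mathcal V$. Therefore

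$$F(z^+)=\psi(z^+)\le\psi(z)\le\psi(u)+H(u,z)=F(u)-H(u,z^+)+H(u,z).\qquad\square$$

## 3. The global efficiency estimate.

We recall the method of [3, section 5].

**Improved interior gradient algorithm (IGA).**

**Step 0.** Take $x^0=z^0\in C\cap\mathcal V$ and $c_0=c>0$, and let $\lambda=\sigma/L$.

**Step $k$** ($k\ge0$). Let $\alpha_k$ be the root in $(0,1)$ of $\alpha^2=\lambda c_k(1-\alpha)$, and set

$$\begin{aligned}
c_{k+1}&=(1-\alpha_k)c_k,\\
y^k&=(1-\alpha_k)x^k+\alpha_kz^k,\\
z^{k+1}&=\operatorname{argmin}\Big\{\frac{\alpha_k}{c_{k+1}}\langle\nabla f(y^k),x\rangle+H(x,z^k)\ \Big|\ x\in\overline C\cap\mathcal V\Big\},\\
x^{k+1}&=(1-\alpha_k)x^k+\alpha_kz^{k+1}.
\end{aligned}$$

By Proposition 2.1 and convexity, all these points exist and lie in $C\cap\mathcal V$. The parameters satisfy

$$\alpha_k^2=\lambda c_{k+1}.\tag{3.1}$$

**Theorem 3.1** (Auslender and Teboulle [3, Theorem 5.2]). *Under the assumptions of section 2.1, the sequence generated by IGA satisfies $f(x^k)\to f_*$. If $x^*$ is an optimal solution of* (M) *and $R=f(x^0)-f(x^*)+cH(x^*,x^0)$, then for every $k\ge1$*

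$$f(x^k)-f(x^*)\le\frac{4LR}{\big(k\sqrt{\sigma c}+2\sqrt L\big)^2}\le\frac{4LR}{\sigma c\,k^2}.\tag{3.2}$$

*Proof.* Fix $k\ge0$ and define

$$T(z)=(1-\alpha_k)x^k+\alpha_kz,\qquad F(z)=\frac{f(Tz)}{c_{k+1}}.$$

The map $T$ sends $C\cap\mathcal V$ into itself, with $Tz^k=y^k$ and $Tz^{k+1}=x^{k+1}$. Hence $\nabla F(z^k)=\alpha_kc_{k+1}^{-1}\nabla f(y^k)$, so the pair $z^k,z^{k+1}$ satisfies (2.1) with $v=\nabla F(z^k)$. For $p,q\in C\cap\mathcal V$, (f2) and (3.1) give

$$\langle\nabla F(p)-\nabla F(q),p-q\rangle=\frac{\langle\nabla f(Tp)-\nabla f(Tq),Tp-Tq\rangle}{c_{k+1}}\le\frac{L\alpha_k^2}{c_{k+1}}\|p-q\|^2=\sigma\|p-q\|^2.$$

By (h2), the gradient of $h-F$ is therefore monotone on $C\cap\mathcal V$, so $h-F$ is convex there.

Let $u\in\overline C\cap\mathcal V$ with $f(u)<+\infty$. Lemma 2.1 and the convexity of $f$ yield

$$\frac{f(x^{k+1})}{c_{k+1}}+H(u,z^{k+1})\le F(u)+H(u,z^k)\le\frac{(1-\alpha_k)f(x^k)+\alpha_kf(u)}{c_{k+1}}+H(u,z^k).$$

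Subtracting $f(u)/c_{k+1}$ and using $c_{k+1}=(1-\alpha_k)c_k$, we see that

$$E_k:=\frac{f(x^k)-f(u)}{c_k}+H(u,z^k)\quad\text{is nonincreasing in }k.\tag{3.3}$$

Since $H\ge0$, it follows that $f(x^k)-f(u)\le c_kE_0$.

It remains to bound $c_k$. By $\sqrt{1-\alpha}\le1-\alpha/2$ and (3.1),

$$\frac1{\sqrt{c_k}}=\frac{\sqrt{1-\alpha_k}}{\sqrt{c_{k+1}}}\le\frac1{\sqrt{c_{k+1}}}-\frac{\sqrt\lambda}2 .$$

Summing gives $c_k^{-1/2}\ge c^{-1/2}+k\sqrt\lambda/2$, that is, $c_k\le4Lc\,(k\sqrt{\sigma c}+2\sqrt L)^{-2}$. For $u=x^*$ we have $E_0=R/c\ge0$, which proves (3.2). Since $c_k\to0$, we also have $\limsup_k f(x^k)\le f(u)$ for every $u$ as above. The points $x^k$ are feasible, so $f(x^k)\to f_*$. □

*Remark* 3.1. The proof covers optimal solutions on the boundary of $C$, since no derivative is taken at $u$. The limit $f(x^k)\to f_*$ holds whether or not (M) has a solution.

*Remark* 3.2. The argument also accommodates a nonsmooth term, as Tseng's does. Let $P$ be a proper convex function with $x^0\in\operatorname{dom}P$, and put $t_k=\alpha_k/c_{k+1}$. Add $t_kP(x)$ to the subproblem defining $z^{k+1}$. Assume that at each step its solution lies in $C\cap\mathcal V$ and satisfies the optimality condition (2.1) with $v=t_k(\nabla f(y^k)+s^k)$ for some $s^k\in\partial P(z^{k+1})$.

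Lemma 2.1 then applies to $F+t_k\langle s^k,\cdot\rangle$, because a linear term does not affect convexity. For $u\in\operatorname{dom}P$, the left-hand side of the recursion gains the term

$$t_k\langle s^k,z^{k+1}-u\rangle\ge t_k\big(P(z^{k+1})-P(u)\big)\ge\frac{P(x^{k+1})-P(u)}{c_{k+1}}-\frac{P(x^k)-P(u)}{c_k},$$

where both inequalities follow from the convexity of $P$. Hence (3.3) and the conclusions of Theorem 3.1 hold with $f+P$ in place of $f$.
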